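# On the Cost of Manifest Variables in the Detection of Measurement Bias: A Factor of Four in the Length of a Rasch-Type Anchor

Claude

*Autonomous unpublished manuscript*

Matching on an observed score generally misrepresents item bias unless the score is Bayes sufficient, and latent variable procedures have been recommended instead. This paper determines what knowledge of the response functions is worth. The results concern population distributions, a dichotomous item, unbiased anchors, and two groups whose latent distributions are arbitrary except that their density ratio varies by a factor of at most $e^{2\kappa}$. Let $R$ be the error of the best uniform approximation to the item's response function by a ratio of two anchor true scores. Under a condition on the range of that function, procedures that are given the true reference group response functions have minimax error exactly $R\tanh\kappa$. One explicit manifest statistic, computed from four parallel anchors without knowledge of any response function, has error at most $R\sinh\kappa$, whatever the form of the model or the dimension of the trait. For anchors of Rasch type (common slope, guessing allowed) and at least three latent values, parallel forms are unnecessary and the factor four is exact. With $n$ anchor items, a manifest procedure can match the informed procedure that uses $m$, to within a constant factor and for every studied item, if and only if $n\ge 4m$.

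Key words: measurement bias, differential item functioning, Bayes sufficiency, parallel forms, rational approximation.

## Introduction

An item $Y$ is unbiased if its distribution given the latent variable $W$ is the same in the groups being compared. Since $W$ is unobserved, the groups are usually matched on a test score. Meredith and Millsap (1992) showed that the matched comparison generally gives the wrong answer unless the score is Bayes sufficient. Among familiar models for short tests, this leaves essentially the Rasch model (see also Hessen, 2005; Holland & Thayer, 1988; Zwick, 1990). They concluded that manifest procedures are not in general diagnostic, and expected progress to come from latent variable procedures.

Their theorems concern one use of a manifest variable, namely conditioning on it. Two broader questions remain. How accurately can *any* procedure measure bias when the latent distributions are unknown? How much of that accuracy is lost when the model is unknown as well?

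We answer the first question for arbitrary anchors: the limit is set by a problem of rational approximation (Theorem 1). We then construct a manifest statistic that comes within a factor $\cosh\kappa$ of this limit when given four parallel anchors in place of one (Theorem 2). Here $\kappa$ bounds the difference between the latent distributions. For Rasch-type anchors, four times as many items are sufficient, and no smaller number is (Theorems 3 and 5). For other anchors we prove a weaker bound that involves a reliability coefficient (Theorem 7).

Earlier work has taken three directions. Regression corrections reduce the error of matching without removing it (Shealy & Stout, 1993; see also DeMars, 2010), and nonparametric results apply as test length tends to infinity (Douglas, 2001; Feng, 2020; He, 2023). Functional differencing eliminates $W$ without a sufficient statistic, exactly or approximately, but requires a specified model (Bonhomme, 2012; Davezies, D'Haultfœuille, & Mugnier, 2020; Dhaene & Weidner, 2023). Proxy methods need no parametric model, but rest on completeness or on exact solvability of an integral equation (Kuroki & Pearl, 2014; Miao, Geng, & Tchetgen Tchetgen, 2018; Wu, Fu, Wang, Wang, & Sun, 2025). These conditions generally fail for a finite test and a continuous trait. To our knowledge, none of this work compares manifest and fully informed procedures model by model at finite test length.

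Several of our tools are borrowed. The cross-tables are those of latent class analysis (Anderson, 1954), and the separation argument is standard in generalized rational approximation (Cheney & Loeb, 1964). The link between rational approximation and perturbations of low rank comes from the theory of Hankel operators (Adamjan, Arov, & Kreĭn, 1971).

## Preliminary Definitions

Let $V=0$ denote the reference group and $V=1$ the focal group. The latent variable $W$ takes values in a compact metric space $\Omega$, which may be finite, multivariate, or the extended line $[-\infty,\infty]$. Its distribution in group $v$ is $F_v$. The studied item is dichotomous, with

$$\Pr(Y=1\mid W=w,V=v)=P(w)+v\,\delta(w).$$

Measurement invariance holds when the *bias* $\delta$ is zero.

An *anchor* is a manifest variable $X$ with finitely many values, such as the response pattern on a subtest. Let $p(w)$ be the column vector of its probabilities given $W=w$. The following assumptions are made unless otherwise stated:

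1. Every anchor is unbiased, so that $p$ does not depend on $V$.
2. Given $W$ and $V$, the item and the anchors are mutually independent. Responses within one anchor need not be.
3. The functions $P$, $\delta$, and $p$ are continuous.
4. $F_1$ has a positive density $f$ with respect to $F_0$, and $\sup f\le e^{2\kappa}\inf f$ for a fixed $\kappa\in(0,\infty)$.

Assumption 4 says that $F_1$ can be obtained from $F_0$ by a selection function with values in $[e^{-2\kappa},1]$. A choice of $F_0$, $F_1$, and the response functions that satisfies these assumptions is a *configuration*.

A *procedure* assigns a number to the pair of manifest distributions in the two groups. It is *manifest* if it uses nothing else. It is *informed* if it may also use $\Omega$, $p$, $P$, and $\kappa$. An informed procedure thus has the correct model and error-free reference group parameters, but is not told $F_0$ or $F_1$.

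The *error* of a procedure is the distance from its value to the interval $[\min\delta,\max\delta]$. Under invariance, this is the amount of spurious bias reported. For a constant bias, it is the ordinary absolute error.

A *scoring* of an anchor is a real vector $a$ with one entry $a(x)$ for each value of $X$. Negative entries are allowed. Its true score is $A(w)=a^{\mathsf T}p(w)$, and $b,B$ and $c,C$ are related in the same way. The true scores form a linear space $L$ that contains the constants. Define the *resolution* of the anchor for the item by

$$R=\inf\left\{\max_{w\in\Omega}\left|P(w)-\frac{A(w)}{B(w)}\right| : A,B\in L,\ B>0\text{ on }\Omega\right\}.\tag{1}$$

## Basic Theorems

### Informed Procedures

The *minimax error* of informed procedures is the infimum, over those procedures, of the largest error over all $F_0$, $F_1$, and $\delta$.

**Theorem 1.** The minimax error of informed procedures is at most $R\tanh\kappa$. If

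$$\max P-\min P\le 1-2R\tanh\kappa,\tag{2}$$

then it equals $R\tanh\kappa$, even when the bias is known to be constant.

**Proof.** (Upper bound) Let $\varepsilon>R$. Choose $A$ and $B>0$ such that $r=P-A/B$ satisfies $|r|<\varepsilon$. Let $\bar r_v$ be the mean of $r$ under the probability measure proportional to $B\,dF_v$, and let $\bar\delta$ be the corresponding mean of $\delta$ for $v=1$. Then

$$\frac{E[Yb(X)-a(X)\mid V=v]}{E[b(X)\mid V=v]}=\bar r_v+v\bar\delta,$$

so $\bar r_0$ and $\bar r_1+\bar\delta$ are known. Also,

$$\frac{\varepsilon+\bar r_v}{\varepsilon-\bar r_v}=\frac{\int(\varepsilon+r)B\,dF_v}{\int(\varepsilon-r)B\,dF_v}.$$

By Assumption 4, the two values of this ratio differ by a factor of at most $e^{2\kappa}$. Writing $\bar r_0=\varepsilon\tanh y$, we find that $\bar r_1$ lies between $\varepsilon\tanh(y-\kappa)$ and $\varepsilon\tanh(y+\kappa)$. This interval has length

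$$\frac{2\varepsilon\sinh 2\kappa}{\cosh 2y+\cosh 2\kappa}\le 2\varepsilon\tanh\kappa.$$

Subtracting its midpoint from $\bar r_1+\bar\delta$ gives a procedure with error at most $\varepsilon\tanh\kappa$.

(Lower bound) We may assume $R>0$. Consider the compact convex hulls of

$$\{(p(w),\,P(w)p(w)):w\in\Omega\}\quad\text{and}\quad\{(p(w),\,[P(w)+2R]\,p(w)):w\in\Omega\}.$$

Suppose that they are disjoint. A hyperplane then separates them strictly. Since $L$ contains the constants, there are $A,B\in L$ with

$$PB-A<0<(P+2R)B-A\quad\text{on }\Omega.$$

Hence $B>0$ and $P<A/B<P+2R$. By compactness, $(A-RB)/B$ approximates $P$ with maximum error less than $R$, contradicting (1).

The hulls therefore meet, and there are distributions $G$ and $G^*$ with

$$\int p\,dG=\int p\,dG^*,\qquad \int Pp\,dG=\int(P+2R)p\,dG^*.$$

Put $\theta=\tanh\kappa$, $F_0=(G+G^*)/2$, and $F^\pm=F_0\pm\theta(G-G^*)/2$. The densities of $F^\pm$ with respect to $F_0$ lie in $[1-\theta,1+\theta]$, so Assumption 4 holds. Moreover,

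$$\int p\,dF^\pm=\int p\,dF_0,\qquad \int Pp\,dF^\pm=\int(P\pm\theta R)p\,dF_0.\tag{3}$$

By (2), both $\delta_0=-\min P$ and $\delta_0+2\theta R$ are admissible constant biases. By (3), the focal groups $(F^+,\delta_0)$ and $(F^-,\delta_0+2\theta R)$ have the same manifest distribution. Every procedure has error at least $\theta R$ for one of them. $\square$

Condition (2) serves only to keep the focal response function between zero and one. The first corollary identifies the condition that replaces Bayes sufficiency.

**Corollary 1.1.** Suppose $\max P-\min P<1$. The minimax error of informed procedures is zero if and only if $R=0$.

**Proof.** If $R>0$, condition (2) holds for some smaller positive $\kappa$. Reducing $\kappa$ only removes configurations. $\square$

Bayes sufficiency is one way of obtaining $R=0$. Let $Z$ be a function of $(Y,X)$, and let $z$ be a value with positive probability at every $w$. Suppose that the odds of $Y=1$ given $Z=z$ and $W=w$ equal a constant $o\in(0,\infty)$ in the reference group. With $B_y(w)=\Pr(Z(y,X)=z\mid w)$, we have $PB_1=o(1-P)B_0$, and so $P=oB_0/(B_1+oB_0)$.

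Equation (3) also yields a strong form of what Meredith and Millsap called apparent invariance.

**Corollary 1.2.** If $R\tanh\kappa\le P\le 1-R\tanh\kappa$, there is a configuration with constant bias $R\tanh\kappa$ in which the two groups have identical manifest distributions.

**Proof.** Take $F_1=F^-$ in (3), or $F_1=F_0$ if $R=0$. $\square$

### Manifest Procedures

Suppose that there are four anchors $X_1,X_2,X_1^*,X_2^*$, where $X_h^*$ is *parallel* to $X_h$: the two have the same conditional distribution given $W$. The anchors $X_1$ and $X_2$ need not be parallel. Denote their resolutions by $R^{(1)}$ and $R^{(2)}$.

Put $X=(X_1,X_2)$ and $X^*=(X_1^*,X_2^*)$, and let $p$ and $L$ refer to $X$. Scorings $b_1$ of $X_1$ and $b_2$ of $X_2$ give a product scoring $b_1\otimes b_2$ of $X$, whose true score is $B_1B_2$.

Let $M_v$ be the cross-table of $X$ and $X^*$ in group $v$, with entries $\Pr(X=x,X^*=x^*\mid V=v)$. Let $N_v$ have entries $\Pr(Y=1,X=x,X^*=x^*\mid V=v)$. Then

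$$M_v=\int pp^{\mathsf T}dF_v,\qquad N_v=\int(P+v\delta)\,pp^{\mathsf T}dF_v.\tag{4}$$

For each scoring $c$ with $c^{\mathsf T}M_1c>0$, define

$$\Delta(c)=\frac{c^{\mathsf T}(N_1-M_1M_0^{+}N_0)\,c}{c^{\mathsf T}M_1c},\qquad \bar\delta(c)=\frac{\int\delta\,C^2\,dF_1}{\int C^2\,dF_1},\tag{5}$$

where $M_0^+$ is the Moore–Penrose inverse. The first quantity is manifest. The second is a weighted average of the true bias. The following lemma shows that they are close whenever $C$ has a good denominator as a factor.

**Lemma 1.** Let $A$ and $B>0$ be true scores of one of $X_1,X_2$, with $|P-A/B|\le\varepsilon$. Let $B'$ be any true score of the other anchor. If $C=BB'$ and $c^{\mathsf T}M_1c>0$, then

$$|\Delta(c)-\bar\delta(c)|\le\varepsilon\sinh\kappa.$$

**Proof.** Let $\|\cdot\|_v$ be the norm of $L^2(F_v)$, and let $\Pi$ be the orthogonal projection onto $L$ in $L^2(F_0)$. By (4), the normal equations for $\Pi(PC)$ are $M_0a=N_0c$. Thus $M_0^+N_0c$ is a scoring with true score $\Pi(PC)$.

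Put $r=P-A/B$. Then $PC=AB'+rC$ with $AB'\in L$, and so

$$\Delta(c)-\bar\delta(c)=\frac{\int[rC-\Pi(rC)]\,C\,dF_1}{\|C\|_1^2}.\tag{6}$$

Let $\bar f$ and $s_f$ be the mean and standard deviation of $f$ under the probability measure proportional to $C^2dF_0$. The bracket in (6) is orthogonal to $C$ in $L^2(F_0)$, and has norm at most $\varepsilon\|C\|_0$. The numerator therefore equals

$$\int[rC-\Pi(rC)]\,(f-\bar f)\,C\,dF_0,$$

and its absolute value is at most $\varepsilon s_f\|C\|_0^2$. The denominator is $\bar f\,\|C\|_0^2$.

Finally, let $l=\inf f$ and $u=\sup f$. Averaging the inequality $(u-f)(f-l)\ge0$ gives $s_f^2\le(u-\bar f)(\bar f-l)$. Maximizing over $\bar f$, we obtain

$$\frac{s_f^2}{\bar f^{\,2}}\le\frac{(u+l)^2}{4ul}-1\le\sinh^2\kappa.\qquad\square$$

The lemma cannot be applied directly, because good denominators depend on the unknown model. However, only one of the two factors of $C$ needs to be good. We therefore choose one factor to make $\Delta$ large and the other to make it small:

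$$\hat\delta=\sup_{b_1}\ \inf_{b_2}\ \Delta(b_1\otimes b_2).\tag{7}$$

The infimum runs over those $b_2$ for which $\Delta(b_1\otimes b_2)$ is defined, and the supremum over those $b_1$ for which some such $b_2$ exists. This statistic depends only on the four tables.

**Theorem 2.** In every configuration,

$$\min_c\bar\delta(c)-R^{(1)}\sinh\kappa\ \le\ \hat\delta\ \le\ \max_c\bar\delta(c)+R^{(2)}\sinh\kappa.$$

In particular, $\hat\delta$ has error at most $\max(R^{(1)},R^{(2)})\sinh\kappa$.

**Proof.** Let $\varepsilon_h>R^{(h)}$. Let $b_h^\circ$ be a scoring of $X_h$ whose true score is the positive denominator of an approximation to $P$ with error at most $\varepsilon_h$.

Take $b_1=b_1^\circ$ in (7). By Lemma 1, every admissible $b_2$ gives $\Delta\ge\min_c\bar\delta(c)-\varepsilon_1\sinh\kappa$.

Next take any admissible $b_1$. Since $B_2^\circ>0$, the choice $b_2=b_2^\circ$ is admissible. By Lemma 1, it gives $\Delta\le\max_c\bar\delta(c)+\varepsilon_2\sinh\kappa$. Now let $\varepsilon_h$ decrease to $R^{(h)}$. $\square$

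**Corollary 2.1.** Suppose that all four anchors are parallel and that (2) holds for one of them. Then the error of $\hat\delta$ is at most $\cosh\kappa$ times the minimax error of informed procedures that use one anchor.

**Proof.** Combine Theorems 1 and 2. $\square$

Assumption 4 excludes untruncated normal distributions with different means. It can be replaced by an observable quantity.

**Corollary 2.2.** Drop Assumption 4, and suppose that $lM_0\preceq M_1\preceq uM_0$ in the positive semidefinite order, with $l>0$. Then Theorem 2 holds with $1+\sqrt{u/l}$ in place of $\sinh\kappa$.

**Proof.** The matrices $M_0$ and $M_1$ have the same null space, so (6) remains valid. We have $\|rC\|_1\le\varepsilon\|C\|_1$ and

$$\|\Pi(rC)\|_1\le\sqrt u\,\varepsilon\|C\|_0\le\sqrt{u/l}\,\varepsilon\|C\|_1.$$

Apply the Cauchy–Schwarz inequality in (6), and repeat the proof of Theorem 2. $\square$

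## Rasch-Type Anchors

Let $\Omega$ be an interval, and let $x=x(w)$ be an increasing homeomorphism onto $[0,1]$. An anchor is of *Rasch type* if it consists of locally independent dichotomous items, each with a response function that is a nonconstant fractional linear function of $x$. The main example is

$$p_j(w)=c_j+(d_j-c_j)\frac{e^{w-b_j}}{1+e^{w-b_j}},\qquad 0\le c_j<d_j\le1,\tag{8}$$

with unknown difficulties and asymptotes. Here $x$ is an affine function of $e^w/(1+e^w)$. Another example arises when items are drawn independently for each examinee from an unlimited pool, and their identities are ignored. Then $x$ is the rescaled domain score, assumed continuous and strictly increasing, and the items in the pool may follow any model.

For each item there is a nonsingular $2\times2$ matrix $U_j$ and a positive function $D_j$, affine in $x$, such that

$$(1-p_j,\ p_j)^{\mathsf T}=U_j\,(1,\ x)^{\mathsf T}/D_j(x).\tag{9}$$

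The true scores of $m$ such items are therefore the polynomials in $x$ of degree at most $m$, divided by $\prod_jD_j$. Their resolution does not depend on the item parameters. We denote it by $R_m$. It is the error of the best uniform approximation to $P$ by a rational function of $x$ of type $(m,m)$, that is, with numerator and denominator of degree at most $m$.

Throughout this section, $F_0$ has at least three support points. This restriction does not change Theorem 1. The measure $G-G^*$ in its proof is nonzero and annihilates $1$ and the strictly monotone function $p_1$, so it has at least three support points.

### Sufficiency of the Factor Four

**Theorem 3.** Let $m\ge1$. For Rasch-type anchors of $n\ge4m$ items, there is a manifest procedure with error at most $R_m\sinh\kappa$ in every configuration.

**Proof.** Divide $4m$ of the items into two forms, and pair each item $j$ of the first form with an item $j^*$ of the second. By (9), the matrix $S_j=U_jU_{j^*}^{-1}$ satisfies

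$$S_j(1-p_{j^*},\ p_{j^*})^{\mathsf T}=\frac{D_j}{D_{j^*}}\,(1-p_j,\ p_j)^{\mathsf T}.\tag{10}$$

We first show that $S_j$ is determined by manifest data, up to a scalar. Form the $4\times4$ reference group table of items $j,j^*$ against any two other anchor items. By (9), it equals $E_1HE_2^{\mathsf T}$, where $E_1$ and $E_2$ are $4\times3$ matrices of rank three. The matrix $H$ is the Gram matrix of $1,x,x^2$ under a measure equivalent to $F_0$, and so is nonsingular.

The left null space of the table therefore has dimension one. Let $J$ be a fixed nonzero skew-symmetric $2\times2$ matrix. By (10),

$$(1-p_j,\ p_j)\,JS_j\,(1-p_{j^*},\ p_{j^*})^{\mathsf T}=0\quad\text{for all }w.$$

Hence the entries of $JS_j$ span that null space.

Now form the four cross-tables of the two forms, and multiply each on the right by the transpose of $\bigotimes_jS_j$. By (10), the results have the form (4), with $dF_v$ replaced by $\omega\,dF_v$, where $\omega=\prod_jD_j/D_{j^*}>0$. The undetermined scalars multiply all four tables by one nonzero constant. Its sign is fixed by requiring $M_1$ to have positive trace, and its magnitude cancels in (5).

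The density ratio $f$ is unchanged, and the proofs of Lemma 1 and Theorem 2 do not use the total masses of the measures. Apply Theorem 2 with $X_1$ and $X_2$ the two halves of the first form. $\square$

For these anchors, the optimization in (7) can be replaced by an eigenvalue problem. The eigenvalues also describe bias that varies with $w$.

Take $n=2k\ge4$, and suppose that $F_0$ has more than $k$ support points. Correct the tables for two forms of $k$ items as above, and use $\omega\,dF_1$ in the definition of $\bar\delta$. Both $\Delta$ and $\bar\delta$ are then Rayleigh quotients on the space $L$, which has dimension $k+1$.

Let $\lambda_0\ge\dots\ge\lambda_k$ be the stationary values of $\Delta$. They are the eigenvalues of the symmetric part of $N_1-M_1M_0^+N_0$ relative to $M_1$. Let $\delta_0\ge\dots\ge\delta_k$ be the stationary values of $\bar\delta$, each of which is a weighted average of the true bias.

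**Theorem 4.** Under the foregoing conditions, whenever $1\le m\le j\le k-m$,

$$\delta_{j+m}-R_m\sinh\kappa\ \le\ \lambda_j\ \le\ \delta_{j-m}+R_m\sinh\kappa.$$

In particular, if $n=4m$, the median eigenvalue $\lambda_m$ has error at most $R_m\sinh\kappa$.

**Proof.** Let $\varepsilon>R_m$. Apply Lemma 1 to a division of the first form into $m$ and $k-m$ items.The products $BB'$ form a subspace of codimension $m$, on which $|\Delta-\bar\delta|\le\varepsilon\sinh\kappa$. This subspace meets the span of the first $j+m+1$ eigenvectors of $\bar\delta$ in dimension at least $j+1$. The Courant–Fischer theorem then gives $\lambda_j\ge\delta_{j+m}-\varepsilon\sinh\kappa$. Exchanging the two quotients gives the other inequality. $\square$

For ordinary Rasch anchors, the matrices can be built from the usual table of item by group by anchor sum score $T$. After a change of basis, the $(i,j)$ entry of $M_v$ is $\Pr(T=i+j\mid V=v)$, divided by the elementary symmetric function of order $i+j$ in the item easiness parameters (cf. Cressie & Holland, 1983). The matrix $N_v$ is formed in the same way from $\Pr(Y=1,T=i+j\mid V=v)$.

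### Necessity of the Factor Four

With even one item fewer than $4m$, a bias that is arbitrarily large relative to $R_m$ can be hidden.

**Theorem 5.** Fix a Rasch-type anchor of $n<4m$ items, and a number $\theta$ with $0<\theta<\tanh\kappa$. For all sufficiently small $\sigma>0$, there are two configurations with this anchor such that

i. their manifest distributions are the same;

ii. the first has no bias, and the second has constant bias $\theta\sigma$; and

iii. $R_m=O(\sigma^2)$ in both, as $\sigma\to0$.

**Proof.** The construction uses two widely separated intervals of ability. On each interval, one configuration has a nearly discrete latent distribution and the other has a density.

*Step 1: Reduction to moments.* Put $t=x/(1-x)$ and $D=\prod_jD_j$. The true scores are spanned by $t^k(1-x)^n/D$ for $k\le n$. It suffices to construct response functions $P,\tilde P$ and finite measures $\mu_v,\tilde\mu_v$, compactly supported in $0<t<\infty$, that satisfy the ratio bound of Assumption 4 and

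$$\int t^k\,d\mu_v=\int t^k\,d\tilde\mu_v,\tag{11}$$

$$\int t^kP\,d\mu_v=\int t^k(\tilde P+v\theta\sigma)\,d\tilde\mu_v,\tag{12}$$

for $0\le k<4m$ and $v=0,1$. Multiplying the measures by $D/(1-x)^n$ and normalizing then gives (i) and (ii). The normalizing constants agree by (11), since $1$ is a true score.

*Step 2: Building blocks.* Let $\lambda$ be Lebesgue measure on $I=[1,2]$. Let $\pi$ and $g$ be its orthogonal polynomials of degrees $m$ and $2m$. Scale them so that $|g|\le1$ on $I$, and so that

$$\varphi(s)=\pi(s)/(1+s)^m$$

satisfies $|\varphi|\le1/8$ on $[0,\infty]$.

The zeros $s_1,\dots,s_m$ of $\pi$ are simple and lie inside $I$. By Gaussian quadrature, there are weights $\gamma_i>0$ with $\sum_i\gamma_is_i^k=\int s^kd\lambda$ for $k<2m$ (Szegő, 1975, chap. 3). For small $\sigma$, there are points $s_i^\pm=s_i+O(\sigma)$ with $\varphi(s_i^\pm)=\pm\sigma$.

Let $\alpha_v$ place mass $\gamma_i(1\mp v\theta)/2$ at $s_i^\pm$, and let $\beta_v=(1+v\theta g)\lambda$. Then, for $k<2m$,

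$$\int s^k\,d(\alpha_v-\beta_v)=O(\sigma),\qquad \int s^k(\varphi+v\theta\sigma)\,d\alpha_v=O(\sigma^2).\tag{13}$$

The first estimate follows from the quadrature formula and the orthogonality of $g$. For the second, observe that on each pair $s_i^\pm$ the function $\varphi+v\theta\sigma$ is $O(\sigma)$ and has $\alpha_v$-mean exactly zero, while $s^k$ varies by $O(\sigma)$.

*Step 3: Placement.* Put $\eta=\sigma^2$. For signed measures $\nu,\nu'$ on $I$, define a measure $\langle\nu,\nu'\rangle$ in the variable $t$ by

$$\int h\,d\langle\nu,\nu'\rangle=\int h(\eta s)\,d\nu(s)+\eta^{4m-1}\int h\!\left(\frac1{\eta s}\right)s^{4m-1}\,d\nu'(s).$$

We call the two images of $I$ the low and high intervals. For $k<2m$, the moments of orders $k$ and $4m-1-k$, each divided by $\eta^k$, are respectively

$$\int s^k\,d\nu+O(\eta)\qquad\text{and}\qquad\int s^k\,d\nu'+O(\eta).\tag{14}$$

These estimates are uniform over measures of bounded total variation. Call the $4m$ numbers in (14) the scaled moments.

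*Step 4: Solving (11).* Set

$$\mu_v=\langle\beta_v+u_v\lambda,\ \alpha_v\rangle,\qquad\tilde\mu_v=\langle\alpha_v,\ \beta_v+\tilde u_v\lambda\rangle,$$

where $u_v$ and $\tilde u_v$ are polynomials of degree less than $2m$. For each $v$, equality of the scaled moments is a square linear system for their coefficients.

By (14), the matrix of this system converges as $\sigma\to0$ to a block diagonal matrix. Up to sign, each block is the nonsingular Gram matrix of $1,s,\dots,s^{2m-1}$. By (13), the right side is $O(\sigma)$. Hence (11) has a solution with $u_v,\tilde u_v=O(\sigma)$.

For small $\sigma$, all four measures are positive. The density ratios $d\mu_1/d\mu_0$ and $d\tilde\mu_1/d\tilde\mu_0$ lie within $O(\sigma)$ of $[1-\theta,1+\theta]$. Since $\theta<\tanh\kappa$, Assumption 4 holds.

*Step 5: Solving (12).* Define

$$P^\circ(t)=\tfrac12+\varphi(\infty)-\varphi\!\left(\frac1{\eta t}\right),\qquad\tilde P^\circ(t)=\tfrac12+\varphi(t/\eta).$$

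Both are rational functions of $x$ of type $(m,m)$, with values in $[1/4,3/4]$ on $[0,1]$. Since $\varphi(1/(\eta^2s))=\varphi(\infty)+O(\eta^2)$ on $I$, we have

$$P^\circ\mu_v-(\tilde P^\circ+v\theta\sigma)\tilde\mu_v=\langle\nu_v,\nu_v'\rangle,$$

where, up to $O(\eta^2)$ in total variation,

$$\nu_v=\tfrac12(\beta_v+u_v\lambda-\alpha_v)-(\varphi+v\theta\sigma)\alpha_v,$$

$$\nu_v'=\left(\tfrac12+\varphi(\infty)+v\theta\sigma\right)(\alpha_v-\beta_v-\tilde u_v\lambda)-(\varphi+v\theta\sigma)\alpha_v.$$

Consider moments of order less than $2m$. In each line, those of the first term are $O(\eta)$ by (11) and (14), and those of the second term are $O(\sigma^2)$ by (13). Thus all scaled moments of $\langle\nu_v,\nu_v'\rangle$ are $O(\sigma^2)$.

To remove them, add a polynomial $r(s)$ to $P^\circ$ on the low interval, and a polynomial $\tilde r(s)$ to $\tilde P^\circ$ on the high interval. Both are to have degree less than $4m$. Equation (12), for the two groups together, is now a system of $8m$ linear equations in $8m$ unknowns.

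Its limiting matrix is again block diagonal. Up to sign, each block maps a polynomial of degree less than $4m$ to its inner products in $L^2(\lambda)$ with $s^k$ and $s^k(1+\theta g)$, for $k<2m$. Because $g$ has degree $2m$, these functions span all polynomials of degree less than $4m$. The blocks are therefore nonsingular, and (12) has a solution with $r,\tilde r=O(\sigma^2)$.

Extend $r$ to a Lipschitz function of $x$ with the same maximum modulus, vanishing on the high interval. Extend $\tilde r$ likewise, vanishing on the low interval. Put $P=P^\circ+r$ and $\tilde P=\tilde P^\circ+\tilde r$. These functions satisfy (12) and (iii). For small $\sigma$, they and $\tilde P+\theta\sigma$ take values in $[0,1]$. $\square$

Theorems 3 and 5 together give the main result of this section.

**Corollary 5.1.** Fix $m\ge1$, $\kappa$, and a Rasch-type anchor of $n$ items. There exist a manifest procedure and a constant $K$ such that the error is at most $KR_m$ in every configuration if and only if $n\ge4m$. The condition remains necessary if the bias is known to be constant and the procedure is told $\kappa$ and the anchor response functions.

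**Proof.** Sufficiency is Theorem 3. If $n<4m$, the procedure takes the same value in the two configurations of Theorem 5. Its error is at least $\theta\sigma/2$ in one of them, whereas $R_m=O(\sigma^2)$. $\square$

The response functions in Theorem 5 need not be monotone. Requiring monotonicity would save at most five items.

**Corollary 5.2.** If $n\le4m-6$, no such procedure and constant exist even when $P$ is required to be strictly increasing.

**Proof.** Carry out the construction with $m-1$ in place of $m$, so that (11) and (12) hold for $k\le n+1$. Multiply all four measures by $1+t$. Since $(1+t)x=t$, the two configurations now have equal integrals of $t^k$ and of $xt^k$ for $k\le n$, and (12) still holds for those $k$.

Replace $P$ and $\tilde P$ by $\tfrac14+\tfrac x2+\xi P$ and $\tfrac14+\tfrac x2+\xi\tilde P$. For small $\xi>0$, these functions are admissible and strictly increasing. The bias in the second configuration is $\xi\theta\sigma$, while $R_m=\xi\,O(\sigma^2)$ in both. $\square$

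### Logistic Examples

Take anchors of the form (8) on $\Omega=[-\infty,\infty]$, and a studied item with its own slope $a>0$:

$$P(w)=c+(d-c)\frac{e^{a(w-b)}}{1+e^{a(w-b)}},\qquad 0\le c<d\le1.\tag{15}$$

In this subsection, $a,b,c,d$ are scalar item parameters.

Meredith and Millsap used the case $a=1$, with unequal guessing parameters, to show that matching on the total score produces spurious bias. In that case $R_1=0$. With only four anchor items, the statistic of Theorem 3 is therefore exactly zero under invariance. It is strictly positive whenever $\delta>0$ almost surely in the focal group.

Their other example had $a=1/2$. To treat noninteger slopes, let $e_j$ be the error of the best uniform approximation to $y^a$ on $[0,1]$ by rational functions of type $(j,j)$. Stahl (2003) proved that

$$\lim_{j\to\infty}e^{2\pi\sqrt{aj}}\,e_j=4^{1+a}\,|\sin\pi a|.\tag{16}$$

**Theorem 6.** If the slope in (15) is not an integer, there are positive constants $K_1,K_2$ such that, for all large $n$,

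$$K_1e^{-2\pi\sqrt{an}}\le R_n\le K_2e^{-\pi\sqrt{2an}}.$$

**Proof.** The resolution is proportional to $d-c$, so we may take $c=0$ and $d=1$. Put $t=e^{w-b}$ and $y=t/(1+t)$. Both are fractional linear in $x$, and

$$P=\frac{y^a}{y^a+(1-y)^a}.$$

Let $q$ attain $e_j$, where $j=\lfloor n/2\rfloor$. The function $q(y)/[q(y)+q(1-y)]$ has type $(2j,2j)$. It differs from $P$ by $O(e_j)$, because $y^a+(1-y)^a$ is bounded away from zero. With (16), this gives the upper bound.

Conversely, let $Q$ have type $(n,n)$ and satisfy $|Q-P|\le\varepsilon\le1/4$. For $0\le t\le1$ we have $P\le1/2$, and so

$$\left|\frac{Q}{1-Q}-t^a\right|=\frac{|Q-P|}{(1-Q)(1-P)}\le8\varepsilon.$$

Hence $e_n\le8R_n$ for large $n$, and (16) gives the lower bound. $\square$

By Theorem 3, the manifest procedure has error $O(e^{-\pi\sqrt{an/2}})$, uniformly over the admissible latent distributions. When $d-c<1$, Theorem 1 shows that knowing the model can improve the coefficient of $\sqrt n$ in the exponent but not the order $\sqrt n$.

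The denominator in (1) is essential here. With identical anchor items and $B=1$, the approximations would be polynomials in $x$. Their errors cannot decrease faster than every power of $n$, because $P$ is not infinitely differentiable at $x=0$.

## Anchors That Are Not Parallel

We return to arbitrary anchors $X_1$ and $X_2$, and replace their parallel forms by any third anchor $Z$. Let $X=(X_1,X_2)$ and $L$ be as before. Write

$$T_vh=E[h(W)\mid Z,V=v],$$

and take norms and inner products in the relevant group. Let $\rho$ be the largest number such that

$$\|T_vC\|_v^2\ge\rho\,\|C\|_v^2\quad\text{for all }C\in L\text{ and }v=0,1.$$

Thus $\rho\le1$ measures the reliability of $Z$ for the true score of $X$ that it predicts least well.

For a scoring $c$, choose $A_c\in L$ to minimize $\|T_0(PC-A_c)\|_0$, and put

$$\Psi(c)=\frac{\langle T_1[(P+\delta)C-A_c],\ T_1C\rangle_1}{\|T_1C\|_1^2}.$$

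This is a two-stage least squares calculation. It is manifest, since $T_vA=E[a(X)\mid Z,V=v]$ and $T_v[(P+v\delta)C]=E[Yc(X)\mid Z,V=v]$. Define $\tilde\delta$ by (7), with $\Psi$ in place of $\Delta$.

**Theorem 7.** Suppose that $\rho>0$, and that $|\delta-\delta^\circ|\le\tau$ on $\Omega$ for a constant $\delta^\circ$. Then

$$|\tilde\delta-\delta^\circ|\le\frac{\tau}{\sqrt\rho}+\frac{2e^{\kappa}}{\rho}\max(R^{(1)},R^{(2)}).$$

**Proof.** Let $C=BB'$ be as in Lemma 1, so that $PC=AB'+rC$ with $|r|\le\varepsilon$. The function $T_0(A_c-AB')$ is the projection of $T_0(rC)$ onto $T_0L$. Hence $\|A_c-AB'\|_0\le\varepsilon\|C\|_0/\sqrt\rho$. By Assumption 4,

$$\|A_c-AB'\|_1\le e^\kappa\varepsilon\|C\|_1/\sqrt\rho.$$

Since $T_1$ is a contraction and $\|T_1C\|_1\ge\sqrt\rho\,\|C\|_1$,

$$|\Psi(c)-\delta^\circ|\le\frac{\|(\delta-\delta^\circ)C+rC+AB'-A_c\|_1}{\sqrt\rho\,\|C\|_1}\le\frac{\tau}{\sqrt\rho}+\frac{2e^\kappa\varepsilon}{\rho}.$$

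The argument of Theorem 2 completes the proof. $\square$

In the usual models, monotonicity supplies the condition $\rho>0$.

**Corollary 7.1.** Suppose that $\Omega$ is a bounded closed interval, that the functions in $L$ are analytic near $\Omega$, and that $F_0$ has infinite support. There is an integer $s$, depending only on $L$, with the following property. If $Z$ is the response pattern on at least $s$ locally independent dichotomous items with strictly increasing response functions, then $\rho>0$. If also $R^{(1)}=R^{(2)}=0$, then $\tilde\delta$ equals the bias whenever the bias is constant.

**Proof.** The number of zeros in $\Omega$ of a nonzero $C\in L$ is bounded by some $s$. This follows from Hurwitz's theorem and the compactness of the unit sphere of $L$.

Let $w_1,\dots,w_k$ be the sign changes of $C$, so that $k\le s$. Let $Z_j$ be the $j$th item in $Z$, with response function $q_j$, and put

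$$h(Z)=\prod_{j\le k}[Z_j-q_j(w_j)].$$

Then

$$E[h(Z)\,T_vC\mid V=v]=\int C(w)\prod_{j\le k}[q_j(w)-q_j(w_j)]\,dF_v(w).$$

The integrand has constant sign and finitely many zeros, so the integral is nonzero. Thus $T_v$ is injective on the finite dimensional space $L$, and $\rho>0$. The last assertion follows from Theorem 7. $\square$

## Discussion

The limit on the measurement of bias is governed by the resolution $R$, and Bayes sufficiency is one way in which $R$ can vanish. When $R>0$ and (2) holds, even a procedure with the correct model cannot be exact for all latent distributions. Conversely, a manifest statistic with four parallel anchors comes within a factor $\cosh\kappa$ of the informed limit for one. Corollary 5.1 shows that the factor four is exact for Rasch-type anchors. Its case $m=1$, $n=3$, with identical items, shows that three parallel anchors are not enough in general.

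Meredith and Millsap asked how reliable the matching variable must be. Theorem 7 gives an answer when that variable is used as an instrument. Under invariance or constant bias, its reliability only multiplies an error that the other anchors have already made small. The coefficient $\rho$ is not the classical reliability, however, and it falls as $X_1$ and $X_2$ are lengthened. We have not proved a fixed ratio of test lengths for anchors that are neither parallel nor of Rasch type.

Three further limits should be noted. First, the anchors are assumed to be unbiased, and the informed procedures are not told the form of the latent distributions. A procedure that correctly assumes normality is not subject to the lower bound of Theorem 1.

Second, our definition of error is undemanding when the bias changes sign or vanishes at extreme abilities. Theorem 4 is more informative in those cases, but we claim no optimality for it.

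Third, the theorems concern populations. With parallel anchors and nonsingular $M_0$ and $M_1$, the statistic (7) is a locally Lipschitz function of the tables, so its sample version converges at the usual square root rate. The constant may be very large, since the matrices become ill conditioned as the anchors grow. The cost of not knowing the model, measured in examinees rather than items, remains to be determined.
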